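# Worst-Case Subspaces over Several Grassmannian Balls in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min–max subspace tracking requires the worst-case subspace in an uncertainty set. For one chordal ball, this subspace is a leading eigenspace of a matrix pencil. We study the intersection of $m$ balls, where that description fails. We show that some worst-case subspace is still spanned by eigenvectors of a pencil, with indices displaced from the leading ones by at most $m-1$ positions in total. This bound is sharp. For fixed $m$, we obtain an algorithm whose running time is polynomial in the ambient dimension, the subspace dimension and the number of accurate digits. A randomized version has exponent $O(m)$, which is optimal under the randomized exponential time hypothesis. The same algorithm solves fair principal component analysis in polynomial time for any fixed number of groups, with no restriction on the target dimension.

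## I. INTRODUCTION

Geometric subspace trackers treat the estimate as a point of the Grassmannian. GROUSE [1] moves this point using the latest sample. GREAT [2] uses a window of samples and encloses the target in a chordal ball. GeRoST, due to Bharadwaj, Mishra, Mostajeran, Padoan, Coulson and Banavar [3], scores an estimate by its largest loss over a ball centered at the principal subspace of the window. That maximization has an exact scalar dual and is solved by a leading eigenspace [3, Thm. 1].

Several windows or sensors give several balls, and their intersection is a smaller uncertainty set. This paper asks whether the worst case over the intersection is still spectral, and whether it can still be computed efficiently.

Each ball imposes one linear inequality on a rank-$d$ projector. The closest work on such problems concerns fair principal component analysis (PCA). Tantipongpipat et al. [4] solve the case of two linear criteria, which corresponds to one ball. For more criteria, they either allow extra dimensions or require both the number of criteria and $d$ to be constant. The latter result uses algorithms for a fixed number of quadratic constraints [5], [6], [7], and orthonormality alone contributes $d(d+1)/2$ such constraints. Song et al. [8] approximate fair low-rank approximation with a constant number of groups at a cost exponential in a power of $d$. Tang et al. [9] prove exactness of relaxations of Grassmannian quadratic programs under a spectral gap condition. To our knowledge, no polynomial-time algorithm was known for three general criteria and unrestricted $d$.

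We make three contributions. We give a sharp spectral description of a worst-case subspace for any number of balls. We turn it into a polynomial-time algorithm for each fixed number of balls, with no assumption on radii, spectral gaps or constraint regularity. Finally, we show that under the exponential time hypothesis the exponent must grow linearly with the number of balls.

Section II collects the tools and Section III formulates the problem. Section IV contains the results and the algorithm. Section V gives a sharpness example and the application to fair PCA, and Section VI concludes. The lemmas and theorems are proved in the Appendix.

## II. PRELIMINARIES

### A. Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A symmetric matrix $A$ has eigenvalues $\mu_1(A)\ge\dots\ge\mu_n(A)$, and an *ordered eigenbasis* is an orthonormal eigenbasis listed in this order. The probability simplex in $\mathbb R^{m+1}$ is $\Delta$, with coordinates $\lambda_0,\dots,\lambda_m$. The all-ones vector is $\mathbf 1$.

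Inputs are rational, and $L$ is their total bit length, including the accuracy $\varepsilon\in(0,1)$. Running times count bit operations. Bounds such as $L^{O(m)}$ suppress a factor depending only on $m$. The constant in the exponent is absolute.

### B. Grassmannian Geometry

Let $\mathrm{Gr}(d,n)$ consist of the $d$-dimensional subspaces of $\mathbb R^n$, where $1\le d<n$. Write $P_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$. The chordal distance on $\mathrm{Gr}(d,n)$ satisfies
$$d_c^2(\mathcal W,\mathcal C)=d-\operatorname{tr}(P_{\mathcal C}P_{\mathcal W})=\tfrac12\|P_{\mathcal W}-P_{\mathcal C}\|_F^2 .$$
If $O\in\mathbb R^{n\times s}$ has orthonormal columns, there is a set $R$ of $s$ rows whose submatrix satisfies
$$\|O_R^{-1}\|^2\le n^s. \tag{1}$$
Indeed, the Cauchy–Binet formula gives an $R$ with $\det(O_R)^2\ge n^{-s}$, and all singular values of $O_R$ are at most one.

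### C. Polynomial Systems

We use two results from [10, Chs. 13–14]. Consider a Boolean combination of sign conditions on $s$ integer polynomials of degree at most $D\ge2$, with coefficients of at most $\tau$ bits.

* With $v$ real variables, feasibility can be decided in time $(sD)^{O(v)}\tau^{O(1)}$. A real algebraic solution, if one exists, is found within the same bound.
* With $v$ existentially quantified variables and $w\ge1$ free variables, an equivalent quantifier-free formula can be computed in time $(sD)^{O(vw)}\tau^{O(1)}$.

## III. PROBLEM STATEMENT

We are given centers $\mathcal C_1,\dots,\mathcal C_m\in\mathrm{Gr}(d,n)$ with $m\ge1$, squared radii $\rho_i^2$, and a candidate estimate $\mathcal Y\in\mathrm{Gr}(k,n)$ with $k\le d$. Subspaces are specified by spanning matrices. The loss of [3] is $f(\mathcal Y,\mathcal W)=d-\operatorname{tr}(P_{\mathcal Y}P_{\mathcal W})$, and its worst-case value is
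$$F(\mathcal Y):=\max\bigl\{f(\mathcal Y,\mathcal W):\ \mathcal W\in\mathrm{Gr}(d,n),\ d_c(\mathcal W,\mathcal C_i)\le\rho_i\ \text{for all } i\bigr\}. \tag{2}$$
We set $F=-\infty$ if the balls have no common point.

An algorithm *solves (2) to accuracy $\varepsilon$* if it either reports correctly that the intersection is empty, or returns a rational basis of some $\mathcal W\in\mathrm{Gr}(d,n)$ with
$$d_c^2(\mathcal W,\mathcal C_i)\le\rho_i^2+\varepsilon\ \text{ for all } i,\qquad f(\mathcal Y,\mathcal W)\ge F(\mathcal Y)-\varepsilon .$$
This is the usual form of guarantee for nonconvex quadratic constraints [7]. The returned subspace has dimension exactly $d$.

It is convenient to treat the objective and the constraints alike. For symmetric matrices $A_0,\dots,A_m$, consider
$$\psi^*:=\max_{\mathcal W\in\mathrm{Gr}(d,n)}\psi(\mathcal W),\qquad \psi(\mathcal W):=\min_{0\le i\le m}\operatorname{tr}(A_iP_{\mathcal W}). \tag{3}$$
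With the choice
$$A_0=\frac{d-c}{d}\,I-P_{\mathcal Y},\qquad A_i=P_{\mathcal C_i}-\frac{d-\rho_i^2}{d}\,I\quad(i\ge1), \tag{4}$$
we have $\psi(\mathcal W)\ge0$ exactly when $\mathcal W$ is feasible for (2) and has loss at least $c$. If (2) is feasible and $c=F(\mathcal Y)$, the two problems have the same maximizers.

**Remark 1 (Unequal dimensions).** When $d>k$, a ball covers a $k$-dimensional target $\mathcal U$ in the sense of [3] if and only if $\operatorname{tr}(P_{\mathcal C_i}P_{\mathcal U})\ge k-\rho_i^2$. Maximizing the loss over all targets covered by every ball is again a problem of the form (3), now on $\mathrm{Gr}(k,n)$. Theorems 1 and 2 therefore apply to it as well.

## IV. WORST-CASE SUBSPACES

A weighted sum of the criteria in (3) equals $\operatorname{tr}(B(\lambda)P_{\mathcal W})$, where
$$B(\lambda):=\sum_{i=0}^m\lambda_iA_i,\qquad\lambda\in\Delta .$$
For the data (4), $B(\lambda)$ differs from $\sum_{i\ge1}\lambda_iP_{\mathcal C_i}-\lambda_0P_{\mathcal Y}$ by a multiple of $I$. First-order optimality says only that $\mathcal W$ is invariant under some $B(\lambda)$. Even for a simple spectrum, this leaves $\binom nd$ choices of eigenvectors.

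For an index set $J=\{j_1<\dots<j_d\}$, define its *displacement*
$$\ell(J):=\sum_{a=1}^d(j_a-a)=\#\{(i,j):\ i<j,\ i\notin J,\ j\in J\}.$$

**Theorem 1 (Spectral structure).** *Problem (3) has a maximizer $\mathcal W^*$ for which there are a multiplier $\lambda\in\Delta$, an ordered eigenbasis $v_1,\dots,v_n$ of $B(\lambda)$, and an index set $J$ with*
$$\mathcal W^*=\operatorname{span}\{v_j:j\in J\},\qquad \ell(J)\le m-1. \tag{5}$$
*Moreover, $\lambda_i=0$ whenever $\operatorname{tr}(A_iP_{\mathcal W^*})>\psi^*$.*

For one ball, (5) gives a leading eigenspace, as in [3]. For two balls, the only further possibility replaces $v_d$ by $v_{d+1}$. In general, the admissible sets $J$ correspond to partitions of integers smaller than $m$, so their number is bounded independently of $n$ and $d$. The second formula for $\ell(J)$ also gives
$$\{1,\dots,d-m+1\}\subseteq J\subseteq\{1,\dots,d+m-1\}. \tag{6}$$

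Theorem 1 is a Grassmannian counterpart of Yuan's result that two ellipsoidal constraints leave at most one negative eigenvalue in the Hessian of the Lagrangian [11]. A standard second-order argument gives $\ell(J)\le m$, and a degree argument excludes equality.

Two difficulties remain before (5) yields an algorithm. The first is that a large cluster of eigenvalues leaves the eigenvectors undetermined. A small perturbation removes large clusters from the whole pencil at once.

**Lemma 1 (Spectral gaps).** *Let $\|A_i\|\le1$, and let $\delta\in(0,1)$ be a power of two included in the input. One can compute rational symmetric matrices $A_i'$ with $\|A_i'-A_i\|\le\delta$, and a number $\eta\in(0,1)$, such that $B'(\lambda)=\sum_i\lambda_iA_i'$ satisfies*
$$\mu_j(B'(\lambda))-\mu_{j+m+1}(B'(\lambda))\ge\eta\qquad(\lambda\in\Delta,\ 1\le j\le n-m-1). \tag{7}$$
*This can be done in either of two ways:*

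*(a) deterministically, with running time and $\log(1/\eta)$ at most $L^{O(m)}$;*

*(b) with success probability at least $2/3$, with running time and $\log(1/\eta)$ at most $L^{O(1)}$.*

The second difficulty is algebraic degree. Suppose all $A_i$ equal one block-diagonal matrix with $d$ blocks $\left[\begin{smallmatrix}a_j&b_j\\ b_j&-a_j\end{smallmatrix}\right]$. Then $\psi^*=\sum_j(a_j^2+b_j^2)^{1/2}$, which can have degree $2^d$ over $\mathbb Q$. Exact elimination is therefore too expensive. We instead approximate spectral projectors by a rational function of Newman's type [12].

**Lemma 2 (Rational filter).** *For integers $a,b\ge1$, let*
$$q(x)=\prod_{j=-a}^{2}(x+2^j)^{2b},\qquad \phi(x)=\frac{q(x)}{q(x)+q(-x)} .$$
*The denominator is positive on $\mathbb R$, and $0\le\phi\le1$. For $2^{-a}\le x\le8$, we have $\phi(-x)=1-\phi(x)\le9^{-b}$.*

The degree of $\phi$ is $O(ab)$, which is logarithmic in both the inverse gap and the inverse error. Together, these results give the main theorem.

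**Theorem 2 (Polynomial-time solution).** *For every $m\ge1$, and for arbitrary $n$ and $d$, one can compute a rational basis of some $\mathcal W\in\mathrm{Gr}(d,n)$ with $\psi(\mathcal W)\ge\psi^*-\varepsilon$*

*(a) deterministically in time $L^{O(m^2)}$, or*

*(b) with probability at least $2/3$ in time $L^{O(m)}$.*

*Problem (2) can be solved to accuracy $\varepsilon$ within the same bounds.*

### A. Algorithm

By (6) and (7), an optimal projector for the perturbed data is the sum of a leading spectral projector and a correction supported on at most $4m$ eigenvectors. The algorithm searches over approximations of this form.

*Parametrization:* For $\lambda\in\Delta$ and a threshold $\theta\in\mathbb R$, set $K(\theta)=\phi(B'(\lambda)-\theta I)$. Given a second threshold $\theta'$ and a set $R\subseteq\{1,\dots,n\}$ with $1\le|R|\le4m$, let $G$ consist of the columns of $K(\theta')-K(\theta)$ indexed by $R$. For a symmetric matrix $\Gamma$ of order $|R|$, define
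$$X=K(\theta)+G\,\Gamma\,G^\top. \tag{8}$$

*Feasibility test:* At level $t$, we seek $\lambda\in\Delta$, $\theta$, $\theta'$ and $\Gamma$ such that
$$\begin{gathered}\|X^2-X\|_F^2\le\delta^2,\qquad|\operatorname{tr}X-d|\le\tfrac12,\\ \operatorname{tr}(A_i'X)\ge t\ \ (0\le i\le m),\qquad \max_{i,j}|\Gamma_{ij}|\le n^{4m}.\end{gathered} \tag{9}$$
The first two conditions certify that $X$ is close to a rank-$d$ projector. The test therefore does not need to locate a spectral gap.

> **Algorithm 1: Max–min subspace**
>
> **Input:** $A_0,\dots,A_m$ scaled so that $\|A_i\|\le1$, dimension $d$, accuracy $\varepsilon$.
>
> 1. Let $\delta$ be the largest power of two not exceeding $\varepsilon/(10n)$.
> 2. Compute $A_0',\dots,A_m'$ and $\eta$ by Lemma 1.
> 3. Form $\phi$ using the least $a,b$ with $2^{-a}\le\eta/(2m+2)$ and $9^{-b}\le\delta/(20n^{4m+1})$.
> 4. Bisect $[-3n,3n]$ to width $\delta$ for the largest level $t$ at which (9) is feasible for some $R$.
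> 5. Take a solution $X$ at the best feasible level found. If there is none, stop and return any subspace in $\mathrm{Gr}(d,n)$.
>
> **Output:** a rational basis whose projector is within $\delta$, in spectral norm, of the leading rank-$d$ projector of $X$.

**Remark 2 (Computational cost).** Only the $m+3$ variables $(\lambda,\theta,\theta')$ occur in (9) with large degree. The entries of $\Gamma$ occur with degree at most four, and they can be eliminated at a cost depending only on $m$. That cost is large. Theorem 2 is a complexity result, and we do not claim that Algorithm 1 is suitable for real-time use.

### B. Dependence on the Number of Balls

The exponential time hypothesis (ETH) states that, for some $\kappa>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\kappa N})$ [13]. Randomized ETH makes the same assertion for bounded-error algorithms.

**Theorem 3 (Lower bound).** *Solving (2) to accuracy $\varepsilon$ is NP-hard when $m$ is part of the input. Under ETH, there is $c>0$ such that, for every sufficiently large fixed $m$, no deterministic algorithm does so in time $O(L^{cm})$. Under randomized ETH, the same holds for bounded-error algorithms.*

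Thus the exponent in Theorem 2(b) is optimal up to a constant factor, under randomized ETH.

## V. EXAMPLES

### A. Case 1: The displacement bound is attained

Let $n=m\ge2$ and $k=d=1$. Use the basis $e_0,\dots,e_{m-1}$, and put $e=e_1+\dots+e_{m-1}$ and $\beta=1/m$. Take $\mathcal Y=\operatorname{span}(e_0+\beta e)$ and
$$\mathcal C_i=\operatorname{span}(e_0+e_i),\ \ \rho_i^2=\tfrac12\quad(i<m),\qquad \mathcal C_m=\operatorname{span}(e_0),\ \ \rho_m^2=\frac{\beta^2}{1+\beta^2}.$$
By the last constraint, a feasible line contains a unit vector $u$ with $u_0=\cos\alpha$ and $0\le\alpha\le\arctan\beta$. The other constraints give $u_i\ge1-u_0\ge0$. Hence
$$u^\top(e_0+\beta e)\ge\cos\alpha+\beta\sin\alpha,$$
which exceeds one unless $\alpha=0$. The unique worst-case subspace is therefore $\operatorname{span}(e_0)$.

The last ball is inactive there, so $\lambda_m=0$. Invariance of $\operatorname{span}(e_0)$ then determines $\lambda$. Up to a positive factor and a multiple of $I$,
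$$B(\lambda)=-\beta\,e_0e_0^\top+\beta\,(I-e_0e_0^\top)-\beta^2ee^\top .$$
This matrix is negative on $e_0$ and positive definite on $e_0^\perp$. The worst-case subspace is its *bottom* eigenspace, and $\ell(J)=m-1$. In particular, the leading-eigenspace description already fails for two balls.

### B. Case 2: Fair PCA

Given data matrices $D_0,\dots,D_m$ for $m+1$ groups, consider
$$\min_{\mathcal W\in\mathrm{Gr}(d,n)}\ \max_i\ \|(I-P_{\mathcal W})D_i\|_F^2 .$$
This is (3) with $A_i=D_iD_i^\top-(\|D_i\|_F^2/d)I$. The variance and marginal-loss formulations in [4] differ only in the multiple of $I$. Theorem 2 solves all three to additive accuracy $\varepsilon$ in polynomial time for a fixed number of groups.

For the displayed problem it also gives relative accuracy $1+\varepsilon$. If the pooled data have rank at most $d$, linear algebra finds a subspace of loss zero. Otherwise the optimum is at least $\mu_{d+1}(\sum_iD_iD_i^\top)/(m+1)\ge2^{-L^{O(1)}}$, so polynomially many extra digits suffice. This removes the exponential dependence on $d$ from the corresponding algorithms in [4] and [8].

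## VI. CONCLUSION

The worst case over $m$ chordal balls remains spectral if the eigenvector indices may be displaced by $m-1$ positions in total. This structure yields a polynomial-time algorithm for each fixed $m$ and every subspace dimension, and the randomized exponent matches a conditional lower bound. Two questions remain open: whether exponent $O(m)$ can be achieved deterministically, and whether the outer minimization of $F(\mathcal Y)$ is tractable for fixed $m$.

## APPENDIX

*Proof of Theorem 1.* Let $y(\mathcal W)=(\operatorname{tr}(A_iP_{\mathcal W}))_{i=0}^m$. For $\beta>0$, define
$$\Phi(y)=-\beta^{-1}\log\sum_{i}e^{-\beta y_i}.$$
Then $\nabla\Phi\in\Delta$ and $\Phi(y+c\mathbf 1)=\Phi(y)+c$. Also $\Phi(y)\to\min_iy_i$ uniformly as $\beta\to\infty$. We first prove (5) for a global maximizer $\mathcal W$ of $\Phi\circ y$, with $\lambda=\nabla\Phi(y(\mathcal W))$ and $B=B(\lambda)$.

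By the chain rule, $\mathcal W$ is a critical point of $\mathcal V\mapsto\operatorname{tr}(BP_{\mathcal V})$, so it is $B$-invariant. Choose an ordered eigenbasis with each vector in $\mathcal W$ or $\mathcal W^\perp$. Within each eigenspace, list the vectors of $\mathcal W$ first. Write $\mathcal W=\operatorname{span}\{v_j:j\in J\}$ and $\mu_j=\mu_j(B)$. This ordering ensures
$$i<j,\quad i\notin J,\quad j\in J\quad\Longrightarrow\quad\mu_i>\mu_j. \tag{10}$$
Let $\mathcal N\cong\mathbb R^{\ell(J)}$ have one coordinate $x_{ij}$ for each such pair. For $x\in\mathcal N$, put
$$w_j(x)=v_j+\sum_{i<j,\ i\notin J}x_{ij}v_i,\qquad\mathcal W(x)=\operatorname{span}\{w_j(x):j\in J\}.$$
The map $x\mapsto\mathcal W(x)$ is the restriction of a standard chart, so it is an immersion. Expansion at zero gives
$$\lambda^\top\bigl(y(\mathcal W(x))-y(\mathcal W)\bigr)=\sum(\mu_i-\mu_j)x_{ij}^2+O(\|x\|^3). \tag{11}$$

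Let $T$ be the derivative of $x\mapsto y(\mathcal W(x))$ at zero, and let $\pi(y)=(y_i-y_0)_{i=1}^m$. We claim that $\pi T$ is injective. If $\pi Tx=0$, then $Tx$ is a multiple of $\mathbf 1$. Since $\lambda^\top T=0$ by (11), it follows that $Tx=0$. Thus $y(\mathcal W(sx))-y(\mathcal W)=O(s^2)$, and
$$\Phi(y(\mathcal W(sx)))-\Phi(y(\mathcal W))=s^2\sum(\mu_i-\mu_j)x_{ij}^2+O(|s|^3).$$
Maximality and (10) force $x=0$. This proves the claim and gives $\ell(J)\le m$.

Suppose that $\ell(J)=m$. Let $\mathcal E_j=\operatorname{span}(v_1,\dots,v_j)$, and consider the standard resolution of a Schubert variety [14],
$$\mathcal Z=\{\mathcal F_1\subset\dots\subset\mathcal F_d:\ \dim\mathcal F_a=a,\ \mathcal F_a\subseteq\mathcal E_{j_a}\}.$$
Given $\mathcal F_{a-1}$, choosing $\mathcal F_a$ means choosing a line in $\mathcal E_{j_a}/\mathcal F_{a-1}$. Hence $\mathcal Z$ is an iterated bundle of projective spaces. It is a compact manifold without boundary, of dimension $\sum_a(j_a-a)=m$.

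Define $g:\mathcal Z\to\mathbb R^m$ by $g=\pi(y(\mathcal F_d))$. The flags $\mathcal F_a=\operatorname{span}(w_{j_1}(x),\dots,w_{j_a}(x))$ define a smooth map $z:\mathcal N\to\mathcal Z$. The derivative of $g\circ z$ at zero is the isomorphism $\pi T$, so $z(0)$ is a regular point of $g$. Since $\mathcal Z$ is compact, $g$ is not onto and its degree modulo two is zero [15, §4]. No regular value has exactly one preimage, so some other flag has the same image as $z(0)$.

Let $\mathcal W'$ be the last member of this other flag. We have $\dim(\mathcal W\cap\mathcal E_{j_a})=a$, so $z(0)$ is the only flag in $\mathcal Z$ ending in $\mathcal W$. Therefore $\mathcal W'\ne\mathcal W$, and $y(\mathcal W')=y(\mathcal W)+c\mathbf 1$ for some $c$. Choose an orthonormal basis $u_1,\dots,u_d$ of $\mathcal W'$ adapted to its flag. Since $u_a\in\mathcal E_{j_a}$,
$$c=\operatorname{tr}\bigl(B(P_{\mathcal W'}-P_{\mathcal W})\bigr)=\sum_a\bigl(u_a^\top Bu_a-\mu_{j_a}\bigr)\ge0 .$$
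If $c=0$, each $u_a$ lies in the span of those $v_i$ with $i\le j_a$ and $\mu_i=\mu_{j_a}$. By (10), all these vectors belong to $\mathcal W$, which gives $\mathcal W'=\mathcal W$. Hence $c>0$, contradicting maximality of $\Phi(y(\mathcal W))$. We conclude that $\ell(J)\le m-1$.

Now let $\beta\to\infty$ along a sequence on which $J$ is constant and both $\lambda$ and the eigenbasis converge. The limiting subspace maximizes $\psi$ and satisfies (5). Finally, $\lambda_i\le\exp(-\beta(y_i-\min_jy_j))$, so the multiplier of each criterion that is inactive in the limit tends to zero. $\square$

*Proof of Lemma 1.* Assume $n\ge m+2$, since otherwise (7) is vacuous.

(a) We use a diagonal deformation, in the spirit of [5], [6]. Let $E_i=\operatorname{diag}((j/n)^{i+1})_{j=1}^n$. Consider the set of $\tau\in\mathbb C$ for which
$$\sum_i\lambda_i(\tau A_i+E_i)-\theta I$$
has corank at least $m+2$ for some $[\lambda:\theta]\in\mathbb{CP}^{m+1}$. This set is Zariski closed, because projection along a projective space is a closed map. At $\tau=0$, the diagonal entries are values of a nonzero polynomial of degree at most $m+1$ at distinct points. The set therefore omits zero and is finite.

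Put $B_s(\lambda)=\sum_i\lambda_i(A_i+sE_i)$, and define
$$\det\bigl(xI-B_s(\lambda)+\theta I\bigr)=\sum_jc_jx^j,\qquad\chi(s,\lambda,\theta)=\sum_{j=0}^{m+1}c_j^2 .$$
The polynomial $\chi$ has degree at most $4n$ in $m+3$ variables. It vanishes exactly when $\theta$ is an eigenvalue of multiplicity at least $m+2$. Call $s\in(0,\delta]$ *bad* if $\chi(s,\cdot,\cdot)$ has a zero in $\Delta\times[-2,2]$. Taking $\tau=1/s$ shows that there are finitely many bad values.

Quantifier elimination describes the bad values by univariate polynomials of total size $L^{O(m)}$, so there are at most $L^{O(m)}$ of them. Test $s=\delta,\delta/2,\delta/3,\dots$ until a good value is found, and set $A_i'=A_i+sE_i$. A second elimination describes the set of levels $t$ for which $\chi\le t$ somewhere on $\Delta\times[-2,2]$. Its left endpoint is positive and is a root of one of the resulting polynomials. The standard root bound gives a computable $\chi_0\ge2^{-L^{O(m)}}$ with $\chi\ge\chi_0$ on this domain.

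If (7) fails, take $\theta=\mu_j(B'(\lambda))$. Then $m+2$ eigenvalues of $B'(\lambda)-\theta I$ have modulus at most $\eta$, and all have modulus at most $4$. Every product of eigenvalues contributing to $c_0,\dots,c_{m+1}$ contains one of the small ones. Thus $\chi\le(m+2)64^n\eta^2$. Choosing $\eta$ to make this bound smaller than $\chi_0$ proves (a).

(b) Let $E$ be diagonal with independent entries uniform on $[0,\delta]$, and let $r=m+2$. We first prove a crude eigenvalue-counting estimate of Minami's type [16]. For every fixed symmetric $H$,
$$\Pr\bigl(H+E\text{ has at least $r$ eigenvalues in }[-3\eta,3\eta]\bigr)\le n^r(6\eta n^r/\delta)^r. \tag{12}$$
On this event, apply (1) to a matrix $O$ of $r$ corresponding orthonormal eigenvectors, and put $Z=OO_R^{-1}$. Then
$$Z_R=I,\qquad\|Z\|\le n^{r/2},\qquad\|(H+E)Z\|\le3\eta n^{r/2}.$$
Fix $R$ and the diagonal entries of $E$ outside $R$. Suppose two completions $E,E'$ admit such matrices $Z,Z'$. The $R\times R$ block of $E-E'$ equals
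$$Z'^\top\bigl((H+E)-(H+E')\bigr)Z,$$
which has norm at most $6\eta n^r$. All admissible completions therefore lie in a cube of that side length. Summing over $R$ proves (12).

Take $\eta\le\delta$ to be a power of two. Round the entries of $E$ down to multiples of $\eta$, and add the result to every $A_i$ to obtain $A_i'$. The rounded matrix can be sampled with $n\log_2(\delta/\eta)$ random bits.

Fix an $\eta$-net of $\Delta$ in the $\ell_1$ norm, with $O_m(\eta^{-m})$ points. If (7) fails, Weyl's inequality gives a net point $\lambda$ and a multiple $\theta\in[-5,5]$ of $\eta$ such that $B(\lambda)-\theta I+E$ has $r$ eigenvalues in $[-3\eta,3\eta]$. There are $O_m(\eta^{-m-1})$ such pairs. By (12), the failure probability is $O_m(\eta\,n^{r+r^2}\delta^{-r})$. It is at most $1/3$ for a choice with $\log(1/\eta)=O_m(\log(n/\delta))$. $\square$

*Proof of Lemma 2.* The polynomial $q$ is nonnegative on $\mathbb R$ and positive on $[0,\infty)$. This gives the first two assertions. For $x>0$, each ratio $|x-2^j|/(x+2^j)$ is at most one. For $2^{-a}\le x\le8$, some index in the product satisfies $2^j\le x\le2^{j+1}$, and its ratio is at most $1/3$. Hence $1-\phi(x)=\phi(-x)\le q(-x)/q(x)\le9^{-b}$. $\square$

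*Proof of Theorem 2.* Rescale the matrices and $\varepsilon$ so that $\|A_i\|\le1$, and suppose that (7) holds. Let $\psi'$ be the objective for the matrices $A_i'$, with maximum $\psi'^*$. Then $\|A_i'\|\le2$ and $|\psi-\psi'|\le d\delta$.

*Every level $t\le\psi'^*-\delta$ is feasible.* Apply Theorem 1 to the perturbed data, and let $P^*$ be the resulting projector. Write $\mathcal E_j=\operatorname{span}(v_1,\dots,v_j)$.

If $d>2m$, then (7) gives an index $p\in[d-2m,d-m]$ with $\mu_p-\mu_{p+1}\ge\eta/(m+1)$. Let $\theta$ be the midpoint of this gap. If $d\le2m$, take $p=0$ and $\theta=3$. Similarly, if $d+2m\le n$, choose $p'\in[d+m-1,d+2m-1]$ with such a gap, and let $\theta'$ be its midpoint. Otherwise take $p'=n$ and $\theta'=-3$. By (6),
$$\mathcal E_p\subseteq\mathcal W^*\subseteq\mathcal E_{p'},\qquad1\le p'-p\le4m .$$
Every eigenvalue lies at distance between $2^{-a}$ and $5$ from each threshold. With $\zeta=9^{-b}$, Lemma 2 gives
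$$\|K(\theta)-P_{\mathcal E_p}\|\le\zeta,\qquad\|K(\theta')-P_{\mathcal E_{p'}}\|\le\zeta .$$

Let $O=[v_{p+1}\ \cdots\ v_{p'}]$, so that $P^*=P_{\mathcal E_p}+O\Gamma_0O^\top$ for a projector $\Gamma_0$. Choose $R$ by (1), and set
$$G_0=OO_R^\top,\qquad\Gamma=O_R^{-\top}\Gamma_0O_R^{-1}.$$
Then $\|\Gamma\|\le n^{4m}$ and $P^*=P_{\mathcal E_p}+G_0\Gamma G_0^\top$. The matrix $G_0$ consists of the columns of $P_{\mathcal E_{p'}}-P_{\mathcal E_p}$ indexed by $R$, so $\|G-G_0\|\le2\zeta$. Both $G$ and $G_0$ have norm at most one, the former because $0\le\phi\le1$. Consequently,
$$\|X-P^*\|\le5\zeta n^{4m}\le\delta/(4n).$$
It follows that $\|X^2-X\|\le\delta/n$, that $|\operatorname{tr}X-d|\le\delta/4$, and that $\operatorname{tr}(A_i'X)\ge\psi'^*-\delta$. Thus (9) holds.

*Every feasible level gives a good subspace.* Let $X$ satisfy (9). Each eigenvalue $x$ has $|x(x-1)|\le\delta$, so it is within $2\delta$ of $0$ or $1$. Rounding the eigenvalues gives a projector $P$ with $\|X-P\|\le2\delta$. Since $|\operatorname{tr}P-d|\le\frac12+2n\delta<1$, its rank is $d$.

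The output projector is within $3\delta$ of $X$, so $\psi'(\mathcal W)\ge t-6n\delta$. In particular, $t=3n$ is infeasible, whereas $t=-3n$ is feasible by the first part. Bisection finds a feasible $t\ge\psi'^*-2\delta$, and hence
$$\psi(\mathcal W)\ge\psi^*-2\delta-6n\delta-2d\delta\ge\psi^*-\varepsilon .$$

*Running time.* Put $z=(\lambda,\theta,\theta')$ and $\Lambda=L+\log(1/\eta)$. For $M=B'(\lambda)-\theta I$, the entries of $K(\theta)$ are rational functions of $z$ with the positive common denominator $\det(q(M)+q(-M))$. Their degrees and coefficient bit lengths are $\Lambda^{O(1)}$. They can be computed by interpolation in time $\Lambda^{O(m)}$.

After denominators are cleared, (9) consists of inequalities of degree at most four in $\Gamma$, with coefficients polynomial in $z$. The number of inequalities and the order of $\Gamma$ are bounded in terms of $m$. Regard all coefficients, including the bounds on the entries of $\Gamma$, as free variables, and eliminate $\Gamma$. The cost and output size of this step depend only on $m$.

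Substitute the actual coefficients into the resulting formula. This gives $O_m(1)$ polynomials in $m+3$ variables, with degrees and bit lengths $\Lambda^{O(1)}$. By Section II-C, feasibility is decided and an algebraic solution $z$ is found in time $\Lambda^{O(m)}$. There are $n^{O(m)}$ sets $R$ and $L^{O(1)}$ bisection steps.

To approximate a feasible $\Gamma$, keep $z$ fixed and repeatedly halve the intervals for its entries. Each choice requires one evaluation of the same quantifier-free formula at $z$. Since $\|G\|\le1$, polynomially many halvings determine a feasible $X$ to the required precision. Evaluating signs and rational approximations at $z$ takes time polynomial in the sizes of the representations. The matrix $X$ has a gap of at least $1/2$ after its $d$th eigenvalue, so a standard approximate eigendecomposition gives the output basis in polynomial time.

The total cost is $\Lambda^{O(m)}$. Parts (a) and (b) of Lemma 1 give the two stated bounds.

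*Problem (2).* Run the algorithm on (4) with accuracy $\varepsilon/2$, and accept $c$ if its output has $\psi\ge-\varepsilon/2$. Every $c\le F(\mathcal Y)$ is accepted, and $c=d+1$ is rejected. If $c=0$ is rejected, the intersection is empty. Otherwise, bisect until an accepted value and a larger rejected value differ by at most $\varepsilon/2$. The rejected value exceeds $F(\mathcal Y)$, so the output at the accepted value solves (2) to accuracy $\varepsilon$. In the randomized case, repeat each call $O(\log L)$ times and keep the best output, so that all calls succeed with probability at least $2/3$. $\square$

*Proof of Theorem 3.* We reduce from Subset Sum with $N$ integers of $N^{O(1)}$ bits and target $a$. This problem is NP-hard. By the sparsification lemma [13] and the standard reduction from 3-SAT, ETH excludes time $O(2^{c_0N})$ for some $c_0>0$. The randomized statement is analogous.

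*Quadratic equations.* As in lower bounds for $k$-SUM [17], split the integers into $h$ nearly equal groups. List the subset sums of group $g$ as $a_{g1},\dots,a_{gM}$, with repetitions if needed, where $M=2^{\lceil N/h\rceil}$. Let $u$ collect the $q=1+h+hM$ variables $x_0,x_g,z_{gj}$, and impose
$$\begin{gathered}\sum_jz_{gj}^2=x_0^2,\qquad\sum_jj\,z_{gj}^2=x_0x_g,\qquad\sum_jj^2z_{gj}^2=x_g^2\qquad(1\le g\le h),\\ \sum_{g,j}a_{gj}z_{gj}^2=a\,x_0^2 .\end{gathered} \tag{13}$$
If $\sum_ga_{gj_g}=a$, a nonzero solution is given by $x_0=1$, $x_g=j_g$ and $z_{gj_g}=1$, with all other entries zero.

Conversely, suppose that $\|u\|^2\ge1/4$ and that (13) holds up to a small error $\xi$. The first and third equations give $\|u\|^2\le3hM^2(x_0^2+\xi)$. We may therefore rescale to $x_0=1$, with errors at most $\xi'=24hM^2\xi$ and with $|x_g|\le2M$. Combining the first three equations gives
$$\sum_j(j-x_g)^2z_{gj}^2\le9M^2\xi'.$$
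Let $j_g\in\{1,\dots,M\}$ be nearest to $x_g$. The other indices carry total weight at most $36M^2\xi'$. The last equation then gives $|\sum_ga_{gj_g}-a|<1$, for a choice of $\xi$ with $\log(1/\xi)=N^{O(1)}$. By integrality, the Subset Sum instance is solvable.

*Balls of equal dimension.* Write (13) as $6h+2$ inequalities $u^\top Au\ge0$, scaled so that $\|A\|\le1$. Set $d=3q-2$ and take a coordinate decomposition
$$\mathbb R^n=\mathcal F\oplus\mathcal S\oplus\mathcal G,\qquad\mathcal F=\bigoplus_{i=1}^3\mathcal F_i,\qquad\mathcal S=\bigoplus_{i=1}^3\mathcal S_i,$$
with $\dim\mathcal F_i=q-1$, $\dim\mathcal S_i=q$ and $\dim\mathcal G=d$. The first three balls have centers $\mathcal C_i=(\mathcal F\cap\mathcal F_i^\perp)\oplus\mathcal S_i$ and impose
$$\operatorname{tr}(P_{\mathcal C_i}P_{\mathcal W})\ge2(q-1)+\tfrac13. \tag{14}$$
For each matrix $A$, let $T=(I+A)/2$. Embed the range of $\left[\begin{smallmatrix}T^{1/2}\\(I-T)^{1/2}\end{smallmatrix}\right]$ in the sum of $\mathcal S_1$ and the first $q$ coordinates of $\mathcal G$. Adjoin the remaining coordinates of $\mathcal G$ to obtain a center $\mathcal C_A$, and impose
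$$\operatorname{tr}(P_{\mathcal C_A}P_{\mathcal W})\ge\tfrac16. \tag{15}$$
All $m=6h+5$ centers have dimension $d$.

Suppose $u_1\in\mathcal S_1$ solves (13), scaled so that $\|u_1\|^2=1/3$. Choose $u_2\in\mathcal S_2$ and $u_3\in\mathcal S_3$ of the same norm. Then $\mathcal W=\mathcal F\oplus\operatorname{span}(u_1+u_2+u_3)$ satisfies (14) and (15).

Conversely, let $\mathcal W$ satisfy (14) and (15) up to $\gamma$. Since $\sum_{i=1}^3P_{\mathcal C_i}=I+P_{\mathcal F}-P_{\mathcal G}$, adding the inequalities (14) gives
$$\bigl(d-1-\operatorname{tr}(P_{\mathcal F}P_{\mathcal W})\bigr)+\operatorname{tr}(P_{\mathcal G}P_{\mathcal W})\le3\gamma,$$
where both terms are nonnegative. As $\dim\mathcal F=d-1$, there is a unit vector $w\in\mathcal W\cap\mathcal F^\perp$. The last display gives $d_c^2(\mathcal W\cap w^\perp,\mathcal F)\le3\gamma$ and $\|P_{\mathcal G}w\|^2\le3\gamma$. With $u_i=P_{\mathcal S_i}w$ and $\bar u=u_1+u_2+u_3$, it follows that
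$$\|P_{\mathcal W}-P_{\mathcal F}-\bar u\bar u^\top\|_F=O(\sqrt\gamma).$$
Now (14) and $\|\bar u\|\le1$ give $\|u_1\|^2=\frac13+O(\sqrt{n\gamma})$. Then (15) gives $u_1^\top Au_1\ge-O(\sqrt{n\gamma})$ for every $A$. For a choice of $\gamma$ with $\log(1/\gamma)=N^{O(1)}$, the vector $u_1$ satisfies (13) up to $\xi$, so the Subset Sum instance is solvable.

*Size of the reduction.* Set $\varepsilon=\gamma/3$. Replace each center by a rational one whose projector is within $\varepsilon/n$ in spectral norm, and increase each squared radius by $\varepsilon$. A solvable instance gives a nonempty intersection. For an unsolvable instance, no subspace meets all constraints up to $\varepsilon$. Solving (2) to accuracy $\varepsilon$, for any $\mathcal Y$, therefore decides Subset Sum.

The construction has size and cost at most $(hMN)^{C}$ for an absolute constant $C$. Taking $h=N$ proves NP-hardness. For fixed $m\ge11$, take $h=\lfloor(m-5)/6\rfloor$ and repeat balls as needed, so that $m\le16h$. An algorithm with time $O(L^{cm})$ would then solve Subset Sum in time
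$$\bigl(2^{CN/h}+2^{16CcN}\bigr)N^{O(m)}.$$
For $c=c_0/(17C)$ and sufficiently large $m$, this contradicts the hypothesis. $\square$
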